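# Estimating ARIMA Models in Hindsight: A Dichotomy Between Squared and Non-Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Online ARIMA algorithms predict nearly as well as the best ARIMA model in hindsight under many losses, but they use a long autoregression and never produce that model. We determine for which losses such a model can be computed, when the differenced data are bounded but otherwise arbitrary and the orders are part of the input. Consider a continuous loss of the prediction error that is minimal at zero and grows at least logarithmically. If the loss is not quadratic, we prove that it is NP-hard to find a model whose average loss is within some constant $\varepsilon>0$ of the best. This holds when the competing models have gain at most 2 and invertibility margin $T^{-0.01}$, where $T$ is the sample size, while the output may have any gain, slightly larger orders, and margin $T^{-0.99}$. For the squared loss, in contrast, a deterministic algorithm competes with all invertible models of polynomially bounded gain, to inverse-polynomial accuracy, in time $2^{O(\log^3T)}$. Unless NP has quasi-polynomial algorithms, the squared loss is therefore the only loss in this family that allows estimation with sublinear regret in quasi-polynomial time.

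## Introduction

ARIMA models are usually fitted by least squares or Gaussian likelihood. Real noise is often skewed or heavy-tailed, so other criteria have long been studied, including least absolute deviations (Davis and Dunsmuir 1997) and non-Gaussian likelihoods (Damsleth and El-Shaarawi 1989; Tiku et al. 2000). Once a moving average part is present, all these criteria are nonconvex in the parameters.

Liu et al. (2016) set out to estimate ARIMA parameters efficiently, under general losses and weak assumptions on the noise. Building on Anava et al. (2013), they obtained sublinear regret against the best ARIMA model in hindsight. Their learner is improper: it fits a longer autoregression with no moving average coefficients. This leaves their motivating question open. Can one efficiently compute an actual ARIMA model, of the requested orders, that is nearly as good as the best one? We show that for arbitrary data the answer depends on the loss.

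**Contributions.** We consider continuous losses that are minimal at zero and grow at least logarithmically.

- The main result, Theorem 1, concerns every such loss that is not quadratic. Even regret $\varepsilon T$ is NP-hard to attain, for a constant $\varepsilon>0$ depending only on the loss. The orders grow as a small power of $T$, and the output must have invertibility margin at least $T^{c-1}$, for an arbitrarily small fixed $c>0$. The theorem covers the absolute, Huber, quantile, expectile and Student-$t$ losses. It extends to online learners that rarely change their parameters.
- Theorem 2 shows that the exception is real. For the squared loss, the global optimum over invertible models of polynomially bounded gain can be approximated in quasi-polynomial time, whatever the orders.

The reason for the dichotomy is as follows. A filter of order $2s$ can remove $s$ chosen frequencies and leave the others almost unchanged. Under the squared loss, different frequencies contribute separately. Under any other loss in our family, there is a background signal against which two sinusoids cost strictly more together than separately. Choosing which frequencies to keep then becomes an independent set problem.

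The next section discusses related work. We then set up the problem and give two algorithms, one that builds the hard series and one that fits under the squared loss. The theorems and proofs follow.

## Related Work

The improper approach of Anava et al. (2013) and Liu et al. (2016) has been extended to other nonstationary models (Xie, Bijral, and Lavista Ferres 2016) and to probabilistic forecasts (Wintenberger 2021). Recent work obtains logarithmic or polylogarithmic bounds for classes of marginally stable systems (Marsden and Hazan 2026; Pai and Zheng 2026). These results concern predictions and do not return a model of prescribed order.

Work on global estimation has concentrated on quadratic criteria. Vermeersch and De Moor (2019) obtain all stationary points of the least-squares ARMA problem from a multiparameter eigenvalue problem; see also Hochstenbach, Košir, and Plestenjak (2022). Améndola and Riffo (2026) count critical points of Gaussian likelihoods. Wheeler and Ionides (2024) show that standard software often stops at suboptimal parameters. Hardt, Ma, and Recht (2018) analyze gradient descent for a restricted class of well-specified systems. We know of no published classification of ARIMA estimation by loss function.

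The closest analogue of our result concerns matrices. Low-rank approximation is easy under squared error and NP-hard under absolute error (Gillis and Vavasis 2018). Separations between proper and improper learning go back to Pitt and Valiant (1988).

Our proofs use several classical ideas. The hardness proof uses notch filters, the "waterbed" consequence of Jensen's formula (Bode 1945), and outer functions (Duren 1970). The algorithm combines the local expansions of the fast multipole method (Greengard and Rokhlin 1987) with dynamic programming over guessed interfaces, in the spirit of Arora (1998).

## ARIMA Estimation

### ARIMA Model

Let $X_1,\dots,X_T$ be the observations and let $Y_t=\nabla^dX_t$ be their $d$-th differences. All sequences are zero for $t\le0$. An ARIMA$(k,d,q)$ model with real coefficients $(\alpha,\beta)$ has one-step prediction errors, or residuals,

$$e_t=Y_t-\sum_{i=1}^k\alpha_iY_{t-i}-\sum_{i=1}^q\beta_ie_{t-i}.$$

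Up to initialization, this is the full-history predictor of Liu et al. (2016). Write

$$A(z)=1-\sum_i\alpha_iz^i=\prod_i(1-a_iz),\qquad B(z)=1+\sum_i\beta_iz^i=\prod_i(1-b_iz).$$

The residuals are obtained by passing $Y$ through the filter $H=A/B=\sum_{t\ge0}h_tz^t$. We identify the model with $H$.

A model has *margin* $\gamma\in(0,1)$ if $|b_i|\le1-\gamma$ for all $i$. Its *gain* is $\max_{|z|=1}|H(z)|$. Let $\mathcal M(k,q,\gamma,R)$ be the class of models with orders at most $(k,q)$, margin $\gamma$ and gain at most $R$. We allow $R=\infty$.

For a loss $\ell$, put $S(H)=\sum_{t=1}^T\ell(e_t)$. The *regret* of $H$ against a class $\mathcal M$ is $S(H)-\inf_{\mathcal M}S$. An estimator sees the whole series and outputs rational coefficients, so our hardness result also applies to the final estimate of an online method.

### Encoding a Graph as a Time Series

Algorithm 1 has rational parameters $r,r_1,u>0$, an integer $K$, and a real trigonometric polynomial $W$ with mean zero. These will depend only on $\ell$. It also uses a constant $c\in(0,1/2]$.

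> **Algorithm 1** ARIMA-Encode
>
> **Input:** a 3-regular graph on the vertices $1,\dots,n$, with $n$ large.
>
> 1. Choose distinct primes $p_1,\dots,p_n\in[n^2,2n^2]$ and a prime $P\in[n^5,2n^5]$. Let $\omega_v$ be a multiple of $2\pi/p_v$ nearest to $\pi v/(n+1)$. Set $N=n^{\lceil100/c\rceil}$.
> 2. A *group* consists of $P-1$ *blocks* of length $N$, indexed by $j=1,\dots,P-1$. Form the following groups, where $t$ is the time within block $j$:
>    - $Kn$ calibration groups, with values $r\cos(2\pi jt/P)$;
>    - one group for each vertex $v$, with values $r_1\cos\omega_vt$;
>    - one group for each edge $vv'$, with values $W(2\pi jt/P)+u\cos\omega_vt+u\cos\omega_{v'}t$.
> 3. A *pass* is the concatenation of these $(K+5/2)n$ groups. Let $Y$ consist of $\lceil N^{c/2}\rceil$ passes, with entries rounded to within $2^{-n^2}$.
> 4. Output the series $X$ with $\nabla^dX=Y$.

The length $T=O(n^6N^{1+c/2})$ is polynomial in $n$. We will use three properties of the frequencies.

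- The $2n$ frequencies $\pm\omega_v$ are at least $1/n$ apart.
- Each of them is at least $n^{-7}$ away from every $2\pi j/P$.
- Over a full period, the phases in a block run through a product of equally spaced grids, by the Chinese remainder theorem. Each grid has at least $n^2$ points, and the period is $O(n^9)=o(N)$.

### Fitting by a Frequency Sweep

Algorithm 2 is for the squared loss and a target accuracy $\varepsilon$. Let $L=\log(2TR/\varepsilon)$ and $\sigma=2^{-\lceil CL\rceil}$, where $C$ is a large absolute constant. Put $\Delta=\sigma/(4T)$. Let $Q$ be the least power of two with $Q\ge T/(\sigma\Delta)$, and put $\eta=\sigma/Q$. Divide $[0,\pi]$ into $Q$ equal cells with midpoints $x_1,\dots,x_Q$.

A *dictionary factor* is $1-az$ with $a$ real, or $(1-az)(1-\bar az)$ with $\operatorname{Im}a>0$. Here $a\in\eta\mathbb Z[i]\setminus\{0\}$ and $\big||a|-1\big|\ge\Delta/2$. It may be used in $A$ if $|a|\le R$, and in $B$ if $|a|\le1-\gamma$. A *dictionary model* is built from such factors and has orders at most $(k,q)$.

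The algorithm tracks three functions $\Phi_0,\Phi_1,\Phi_{T+1}$ on the midpoints. Each is a sum of *sources*, and each source has a position in $[0,\pi]$.

- A factor gives a source for $\Phi_0$ at position $|\arg a|$. It is the sum of the principal logarithms of its linear factors at $z=e^{ix}$, with a minus sign if the factor is used in $B$.
- Given a number $f_j$, the midpoint $x_j$ gives a source at position $x_j$ for each $\Phi_s$ with $s\in\{1,T+1\}$:

$$\psi_{s,j}(x)=\frac{f_je^{-isx_j}}{1-e^{i(x-x_j)}}+\frac{\bar f_je^{isx_j}}{1-e^{i(x+x_j)}}\quad(x\ne x_j),\qquad\psi_{s,j}(x_j)=0.\tag{1}$$

A dyadic subinterval $I$ of $[0,\pi]$, of length at least $\pi/Q$, is *live* at position $x$ if $\operatorname{dist}(x,I)<3|I|$. Lemma 5 below represents each source by one rounded polynomial for each interval that is live at its position. Write $Y(z)=\sum_tY_tz^t$.

> **Algorithm 2** ARIMA-Sweep
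>
> **Input:** $Y,k,q,\gamma,R,\varepsilon$.
>
> A *run* visits all dictionary factors and midpoints in order of position.
>
> 1. When $I$ becomes live, guess its total polynomial for each of the three functions, and start three running sums at zero.
> 2. At a factor, choose its multiplicities in $A$ and $B$ within the remaining orders. Add the corresponding polynomials to the running sums.
> 3. At $x_j$, evaluate the three functions from the guessed totals. Put $\tilde H_j=\exp\Phi_0(x_j)$, and reject if $|\tilde H_j|>3R$. Put $f_j=\tilde H_jY(e^{ix_j})/Q$, add the polynomials of (1) to the running sums, and pay
> $$\sum_{t=1}^T\big(\operatorname{Re}f_je^{-itx_j}\big)^2+\tfrac12\operatorname{Re}\Big(\bar f_j\big[e^{ix_j}\Phi_1(x_j)-e^{i(T+1)x_j}\Phi_{T+1}(x_j)\big]\Big).\tag{2}$$
> 4. When $I$ stops being live, or the run ends, reject unless its sums equal its guesses. Then discard both.
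>
> **Output:** the model of the cheapest accepted run, found as a shortest path in the layered graph of states.

## Main Theoretical Results

We make two assumptions on the loss.

1. The function $\ell:\mathbb R\to[0,\infty)$ is continuous, and $\ell(0)=0$.
2. It grows at least logarithmically: $\liminf_{|x|\to\infty}\ell(x)/\log|x|>0$.

Convexity and symmetry are not required. For example, let $p$ be a fixed positive continuous noise density with a mode at zero and at least polynomial decay. Then $\ell(x)=\log(p(0)/p(x))$ qualifies, and minimizing $S$ is conditional maximum likelihood. This loss is quadratic only when $p$ is Gaussian.

**Theorem 1.** *Let $\ell$ satisfy Assumptions 1 and 2 and not be a multiple of $x^2$. There are constants $\varepsilon>0$ and $C_\ell$, depending only on $\ell$, such that the following task is NP-hard for every fixed $d\ge0$ and rational $c\in(0,1/2]$.*

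*Given a rational series with $|\nabla^dX_t|\le C_\ell$ and an order $q\le T^c$, output a model in $\mathcal M(q',q',T^{c-1},\infty)$, where $q'=\lfloor(1+\varepsilon)q\rfloor$, whose regret against $\mathcal M(q,q,T^{-c},2)$ is at most $\varepsilon T$.*

*Proof.* We use the hardness of approximating independent sets in 3-regular graphs (Alimonti and Kann 2000; Chlebík and Chlebíková 2006). There is a constant $\delta_0\in(0,1)$ such that, given such a graph on $n$ vertices and an integer $m\le n$, it is NP-hard to distinguish two cases:

- YES: there is an independent set of size $m$.
- NO: every independent set has size at most $m-\delta_0n$.

Apply Algorithm 1 and set $q=2(n-m)$. Below, $o(1)$ refers to $n\to\infty$ and is uniform over graphs and models. The angles $\theta,\theta_0,\theta_1,\theta_2$ are independent and uniform, $\int$ denotes the mean over the unit circle, and $x_+=\max(x,0)$.

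**Step 1: Constants.** Lemma 1 below supplies $W$ and $u$ such that

$$F_i=\mathbb E\,\ell\Big(W(\theta_0)+u\sum_{l=1}^i\cos\theta_l\Big)\quad(i=0,1,2)\qquad\text{satisfy}\qquad\kappa:=F_2-2F_1+F_0>0.\tag{3}$$

Let $F^*=\max_iF_i$ and $\chi=\kappa\delta_0/20$. Let $J\ge1$ bound the degree of $W$. Let $D$ be $2u$ plus the sum of the moduli of the Fourier coefficients of $W$. Put $\varphi(s)=\mathbb E\,\ell(s\cos\theta)$.

Choose $\lambda>0$ with $\ell(x)\ge10\lambda\log|x|$ for large $|x|$. Then there is $s_0\ge1$ such that, for every random variable $Z$ and every $s\ge s_0$,

$$\Pr(|Z|\ge s/3)\ge\tfrac12\quad\Longrightarrow\quad\mathbb E\,\ell(Z)\ge4\lambda\log s.\tag{4}$$

In particular, $\varphi(s)\ge4\lambda\log s$ for $s\ge s_0$. Choose the remaining constants in the following order.

- Take $\tau\in(0,1/4)$ such that $|\ell(x+y)-\ell(x)|\le\chi$ whenever $|x|\le D$ and $|y|\le2\tau D$.
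- Take a rational $r_1$ with $\tau r_1\ge s_0$ and $4\lambda\log(\tau r_1)\ge3F^*$. Then $w:=\varphi(r_1)+3(F_1-F_0)\ge0$. Put $\zeta=\chi/(w+\kappa+F^*)$.
- Take $\tau'\in(0,\tau/2)$ such that $|\varphi(r_1s)-\varphi(r_1)|\le\chi$ whenever $|s-1|\le2\tau'$.
- Take $\delta\in(0,1)$ with $128\delta/\tau'^2\le\zeta/(8J)$. Let $\lambda'\in(0,\lambda]$ be given by Lemma 2 for this $\delta$.
- Take an integer $K$ with $K\lambda'\delta\ge\frac32F_0+w+4\chi$.
- Put $\varepsilon=\min\{\zeta/2,\ \chi/(2K+5)\}$. Then $q'\le4n$.

Finally, Lemma 2 gives a rational $r>0$ such that, for all $s>0$,

$$\varphi(rs)\ge\Psi(\log s),\qquad\text{where }\Psi(x)=\varphi(r)-\chi/K+\lambda x+\lambda'(x-\delta)_+.\tag{5}$$

Define the *score* of a model on a pass as the sum, over the groups of that pass, of its average loss in the group. Our target score is

$$V=Kn\,\varphi(r)+\tfrac32nF_0+mw.$$

**Step 2: An independent set gives a good model.** Suppose that $U^*$ is independent and has size $m$. With $\gamma_0=n^{-10}$, define

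$$H^*(z)=\prod_{v\notin U^*}\prod_\pm\frac{1-(1-\gamma_0^2)e^{\pm i\omega_v}z}{1-(1-\gamma_0)e^{\pm i\omega_v}z}.$$

On the unit circle each factor has modulus at most $1+\gamma_0$. It equals $\gamma_0$ at its own frequency, and it equals $1+O(\gamma_0/x)$ at angular distance $x$ from that frequency. Hence $H^*\in\mathcal M(q,q,T^{-c},2)$. Moreover, $H^*=o(1)$ at $\pm\omega_v$ for $v\notin U^*$, and $H^*=1+o(1)$ at every other frequency in the data.

For a model $H$, the *steady state* in a block is obtained by multiplying each exponential $e^{i\omega t}$ in the unrounded block by $H(e^{-i\omega})$. To compare the residuals of $H^*$ with its steady state, expand

$$H^*(z)=\text{const}+\sum_l\frac{\rho_l}{1-b_lz}.$$

The frequencies are $1/n$ apart, so $|\rho_l|=(1+o(1))\gamma_0$. The response to an exponential $e^{i\omega t}$ switched on at time zero differs from $H^*(e^{-i\omega})e^{i\omega t}$ by at most

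$$(1-\gamma_0)^t\sum_l\frac{|\rho_l|}{|1-b_le^{-i\omega}|}=O\big((1-\gamma_0)^t\big).$$

Indeed, the nearest pole contributes $O(1)$ to the sum and the others contribute $O(n^2\gamma_0)$ in total.

Only $O(1)$ exponentials are switched on or off at each block boundary, and $\gamma_0N\to\infty$. Rounding contributes $O(n2^{-n^2})$. Thus the residuals are bounded by a constant, and they are within $o(1)$ of the steady state at all but an $o(1)$ fraction of times.

Exactly $3m$ edges have one endpoint in $U^*$, and none has two. By equidistribution of the phases, $H^*$ has score $V+o(n)$ on every pass.

**Step 3: A good model is close to 1 at most frequencies.** In Steps 3 to 5, let $H\in\mathcal M(q',q',T^{c-1},\infty)$ have score at most $V+\chi n$ on some pass. Put

$$\mu=\int\log|H|,\qquad\nu=\int(\log|H|)_+,\qquad z_j=e^{-2\pi ij/P}.$$

By Lemma 3(a), $0\le\mu\le\nu$. Let $\mathcal J$ be the index set of Lemma 3(b).

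Consider a calibration block with $j\in\mathcal J$, and write $s=|H(z_j)|\ge e^{\mu-O(n\log n)}$. By Lemma 4, after the first $N/n$ steps its residuals are

$$rs\,\big(\cos(2\pi jt/P+\arg H(z_j))+o(1)\big).$$

We claim that its average loss is at least $\Psi(\log s)-o(1)$, uniformly in $s$. For $s$ above a large constant, (4) gives the lower bound $4\lambda\log(rs)$. This exceeds $\Psi(\log s)$, because $\Psi$ has slope at most $2\lambda$. For $s$ below that constant, uniform continuity and $\ell\ge0$ give the lower bound $\varphi(rs)-o(1)$, and (5) applies.

Blocks with $j\notin\mathcal J$ have nonnegative loss. By Lemma 3(b), each calibration group therefore has average loss at least

$$\int\Psi(\log|H|)-o(1)(1+\mu)\ \ge\ \varphi(r)-\chi/K+\lambda'(\nu-\delta)_+-o(1).$$

Here the term $\lambda\mu$ has absorbed the error $o(1)\mu$. Sum over the $Kn$ calibration groups and compare with $V+\chi n$. Since the other groups have nonnegative loss,

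$$K\lambda'(\nu-\delta)_+\le\tfrac32F_0+w+2\chi+o(1),$$

and so $\nu\le2\delta$. The same comparison shows that the total score $\Sigma$ of the vertex and edge groups satisfies

$$\Sigma\le\tfrac32nF_0+mw+2\chi n+o(n).\tag{6}$$

By Lemma 3(c), the set $\mathcal B=\{z:|z|=1,\ |H(z)-1|>\tau'\}$ has normalized measure at most $\zeta/(8J)$ and consists of at most $q'$ arcs. It is invariant under conjugation. Since $\mu\le2\delta$, Lemma 4 now shows that in every block the residuals are within $o(1)$ of the steady state after the first $N/n$ steps.

**Step 4: The order limits the number of affected vertices.** Write $H_v=H(e^{-i\omega_v})$. Let $U$ be any set with

$$\{v:|H_v-1|\le\tau'\}\subseteq U\subseteq\{v:|H_v-1|\le2\tau'\}.$$

Such a set can be computed in polynomial time by evaluating each $H_v$ to constant accuracy.

An arc of length $x$ contains at most $1+nx$ of the points $e^{\pm i\omega_v}$. Both points of each vertex outside $U$ lie in $\mathcal B$, whose total length is less than $\zeta$. Consequently

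$$2(n-|U|)\le q'+\zeta n\le2(n-m)+2\varepsilon n+\zeta n,$$

which gives

$$|U|\ge m-\zeta n.\tag{7}$$

**Step 5: The set $U$ is almost independent.** Call $v$ *stray* if $v\notin U$ and $|H_v|>\tau$. The group of a vertex in $U$ has average loss at least $\varphi(r_1)-\chi-o(1)$. The group of a stray vertex has steady-state amplitude at least $\tau r_1$, so by (4) its average loss is at least $3F^*$.

The fraction of the points $z_j$ that lie in $\mathcal B$ is at most $\zeta/(8J)+o(1)$. For $1\le l\le J$, multiplication by $l$ permutes the nonzero residues modulo $P$. Hence, for all but a fraction $\zeta$ of the indices $j$, none of $z_j^{\pm1},\dots,z_j^{\pm J}$ lies in $\mathcal B$.

Take such an index $j$, and an edge with no stray endpoint and with $i$ endpoints in $U$. Recall that $W$ has no constant term. The steady state in this block is therefore within $\tau D$ of

$$W(2\pi jt/P)+u\sum_{\text{endpoints }v\in U}\cos\omega_vt.$$

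Since $\zeta F^*\le\chi$, the group of this edge has average loss at least $F_i-2\chi-o(1)$.

For an edge with a stray endpoint, we use only that its loss is nonnegative. The loss $3F^*$ of each stray vertex pays the amount $F_i$ for each of its three edges.

Let $E(U)$ be the number of edges inside $U$. For $i=0,1,2$ we have

$$F_i=F_0+i(F_1-F_0)+\kappa\,\mathbf 1[i=2].$$

Summing over the $n$ vertices and $3n/2$ edges gives

$$\Sigma\ge\tfrac32nF_0+|U|w+\kappa E(U)-4\chi n-o(n).$$

Together with (6), (7) and $\zeta w\le\chi$, this yields $\kappa E(U)\le8\chi n$ for large $n$. Thus $E(U)\le0.4\,\delta_0n$. Since $\zeta\le\delta_0/20$, we obtain

$$|U|-E(U)>m-\delta_0n.\tag{8}$$

**Step 6: The reduction.** Run the estimator, compute $U$ from its output, and accept if (8) holds.

In the YES case, Step 2 and the regret bound show that the output has average score at most $V+o(n)+\varepsilon(K+5/2)n\le V+\chi n/2+o(n)$ over the passes. So Steps 3 to 5 apply to some pass, and we accept.

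In the NO case we reject. Indeed, deleting one endpoint of every edge inside $U$ leaves an independent set of size at least $|U|-E(U)$, so no set satisfies (8). ∎

We now prove the four lemmas used above. The first is the only place where we use that $\ell$ is not quadratic.

**Lemma 1.** *If $\ell$ satisfies Assumption 1 and is not a multiple of $x^2$, then (3) holds for some rational $u>0$ and some real trigonometric polynomial $W$ with rational coefficients and mean zero.*

*Proof.* By continuity we may ignore rationality. Define $\mathcal D_ug(x)=\mathbb E\,g(x+u\cos\theta)-g(x)$, so that $\kappa=\mathbb E\,\mathcal D_u^2\ell(W(\theta_0))$. Suppose that this is nonpositive for all $W$ and $u$.

Every bounded random variable $Z$ with mean zero has the law of a bounded function on the circle. The Fejér means of that function have mean zero and converge to it boundedly almost everywhere. Hence $\mathbb E\,\mathcal D_u^2\ell(Z)\le0$ for every such $Z$.

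Let $g\ge0$ be the convolution of $\ell$ with a smooth, even, compactly supported density. Adding to $Z$ an independent variable with this density shows that $\mathbb E\,\mathcal D_u^2g(Z)\le0$. As $u\to0$, we have $\mathcal D_u^2g=u^4g^{(4)}/16+o(u^4)$ locally uniformly. Therefore $\mathbb E\,g^{(4)}(Z)\le0$.

Taking $Z$ supported on two points $x<0<y$ gives

$$g^{(4)}(y)/y\le g^{(4)}(x)/x.$$

So there is a real $b$ with $g^{(4)}(x)\le bx$ for all $x$. By Taylor's formula, $g(x)$ is at most $bx^5/120$ plus a cubic polynomial. Since $g\ge0$ on the whole line, $b=0$.

Thus $g''$ is concave. If it were not constant, it would tend to $-\infty$ in some direction, and so would $g$. Hence $g$ is a polynomial of degree at most two. Letting the support of the density shrink to a point shows the same for $\ell$. Assumption 1 then makes $\ell$ a multiple of $x^2$, a contradiction. ∎

**Lemma 2.** *For every $\delta>0$ there is $\lambda'\in(0,\lambda]$ with the following property. For every $\xi>0$ there is a rational $r>0$ such that*

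$$\varphi(rs)\ge\varphi(r)-\xi+\lambda\log s+\lambda'(\log s-\delta)_+\qquad\text{for all }s>0.$$

*Proof.* The continuous function $\varphi(s)-\lambda\log s$ tends to infinity as $s\to0$, and by (4) also as $s\to\infty$. Let $r_0$ be its largest minimizer. Then

$$G(s)=\varphi(r_0s)-\varphi(r_0)-\lambda\log s$$

is nonnegative, is positive for $s>1$, and is at least $\lambda\log s$ for large $s$. Hence $G(s)\ge\lambda'\log s$ on $[e^\delta,\infty)$ for some $\lambda'\in(0,\lambda]$.

This proves the inequality with $r=r_0$ and $\xi=0$. Replacing $r_0$ by a nearby rational $r$ loses at most $|\varphi(r)-\varphi(r_0)|+2\lambda|\log(r/r_0)|$, which can be made smaller than $\xi$. ∎

**Lemma 3.** *Let $H=A/B$ have positive margin and orders at most $q'\le4n$. Let $\mu,\nu,z_j$ be as in Step 3.*

*(a) We have $0\le\mu\le\nu$. The moduli of the coefficients of $A$ sum to at most $2^{4n}e^\mu$.*

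*(b) There is a set $\mathcal J\subseteq\{1,\dots,P-1\}$ on which $\log|H(z_j)|=\mu+O(n\log n)$, and such that, for every fixed Lipschitz function $\Psi$,*

$$\frac1{P-1}\sum_{j\in\mathcal J}\Psi(\log|H(z_j)|)=\int\Psi(\log|H|)+o(1)(1+\mu).$$

*(c) For $0<\tau'<1$, the subset of the circle where $|H-1|>\tau'$ has normalized measure at most $64\nu/\tau'^2$. Unless it is the whole circle, it consists of at most $q'$ arcs.*

*Proof.* (a) Jensen's formula gives $\mu=\sum_i(\log|a_i|)_+\ge0$, and $\mu\le\nu$ is clear. The coefficient sum is at most $\prod_i(1+|a_i|)\le2^{4n}e^\mu$.

(b) Reflecting the $a_i$ that lie outside the disc gives, on the circle,

$$\log|H(z)|=\mu+\sum_i\pm\log|1-c_iz|,$$

with at most $8n$ terms and $|c_i|\le1$. Truncate each logarithm from below at $-3\log n$, and call the resulting function $g$. It is $O(n^4)$-Lipschitz, and $g=\mu+O(n\log n)$.

At angular distance $x$ from $\bar c_i$ we have $|1-c_iz|\ge x/\pi$. Each truncation therefore acts on an arc of length $O(n^{-3})$ and changes the function by $O(n^{-3})$ in $L^1$.

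Let $\mathcal J$ consist of the indices at which no truncation acts. Its complement has density $O(n^{-2})$. The average of $\Psi(g(z_j))$ over all $j$ equals

$$\int\Psi(g)+O(n^4/P)=\int\Psi(\log|H|)+O(1/n).$$

Omitting the indices outside $\mathcal J$ changes it by $O(n^{-2})(1+\mu+n\log n)$.

(c) Let $g_2$ be the outer function with $g_2(0)>0$ and boundary modulus $1/\max(1,|H|)$. Put $g_1=Hg_2$. Both functions are analytic and bounded by 1 in the disc, and both equal $e^{-\nu}$ at zero. Thus

$$\int|g_i-1|^2\le2(1-e^{-\nu})\le2\nu\qquad(i=1,2).$$

Where both are within $\tau'/4$ of 1, their quotient $H$ is within $\tau'$ of 1. Chebyshev's inequality gives the bound on the measure.

Finally, the set in question is where the real trigonometric polynomial $|A-B|^2-\tau'^2|B|^2$ is positive. Unless it vanishes identically, this polynomial has at most $2q'$ zeros on the circle, counted with multiplicity. Each arc of positivity accounts for two of them, since a shared endpoint is a multiple zero. ∎

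**Lemma 4.** *Let $Y$ be produced by Algorithm 1, and let $H\in\mathcal M(4n,4n,T^{c-1},\infty)$. After the first $N/n$ steps of any block, the residuals differ from the steady state by at most $e^\mu2^{-\Omega(n^2)}$.*

*Proof.* Put $\gamma=T^{c-1}$. Since $T^{1-c}=O(n^6N^{1-c/2})$ and $N^{c/2}\ge n^{50}$, we have $\gamma N\ge n^3$. Also $\log(1/\gamma)=O(\log n)$.

On $|z|=1+\gamma/2$ we have $|B(z)|\ge(\gamma/2)^{4n}$. Lemma 3(a) and Cauchy's estimate give

$$|h_t|\le e^\mu2^{O(n\log n)}(1+\gamma/2)^{-t}.$$

At the times in question, the past of the unrounded series agrees with the periodic continuation of the block at all lags below $N/n$. Both are bounded. The remaining lags contribute at most $e^\mu2^{O(n\log n)-\Omega(n^2)}$, and so does the rounding. ∎

The proof also covers learners that revise their estimate. If a learner holds the model $H_t$ in round $t$, charge it the loss of the residual of $H_t$ at time $t$.

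**Corollary 1.** *Under the hypotheses of Theorem 1, the task remains NP-hard if the model may change up to $T^{c/4}$ times. In particular, unless P = NP, no deterministic polynomial-time online learner that stays in the stated output class and makes at most this many changes has regret $o(T)$.*

*Proof.* The number of changes is an $o(1)$ fraction of the number of passes. Losses are nonnegative and $V=O(n)$. So in the YES case some pass without a change has score at most $V+\chi n$. Apply the test (8) to each model that the learner uses. ∎

For Algorithm 2 we obtain the other half of the dichotomy.

**Theorem 2.** *Let $\ell(x)=x^2$, $|Y_t|\le1$, $k,q\le T$, $R\ge1$ and $\gamma,\varepsilon\in(0,1)$. Algorithm 2 outputs a model in $\mathcal M(k,q,\gamma,4R)$ whose regret against $\mathcal M(k,q,\gamma,R)$ is at most $\varepsilon$. Its running time is $2^{O(L^3)}$ times a polynomial in the input length, where $L=\log(2TR/\varepsilon)$.*

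*Proof.* Call an error *negligible* if it is at most $\sigma\,(2TR)^{O(1)}$. If $C$ is large enough, the negligible errors below sum to less than $\varepsilon$. Transcendental quantities are computed by a fixed procedure to $O(L)$ bits, which adds only negligible errors.

**Step 1: Dictionary models suffice.** Let $H\in\mathcal M(k,q,\gamma,R)$. Then $|h_t|\le R$, and Jensen's formula gives $|a_i|\le R$.

Consider $T+1$ equally spaced numbers $\rho\in[1-2\sigma,1-\sigma]$. For each $i$, at most one of them satisfies $\big|\rho|a_i|-1\big|<\Delta$. So for some $\rho$, all the $\rho a_i$ and $\rho b_i$ are at distance at least $\Delta$ from the unit circle. The model $H(\rho z)$ lies in the same class. Each of its first $T$ coefficients differs from that of $H$ by at most $2\sigma TR$.

Now round the real and imaginary parts of all $\rho a_i$ and $\rho b_i$ toward zero to multiples of $\eta$. This preserves conjugate pairs and the margin. It multiplies the filter on the circle by $1+O(T\eta/\Delta)=1+O(\sigma)$. The result is a dictionary model with gain at most $2R$ whose loss differs negligibly from $S(H)$.

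**Step 2: Accepted runs compute the loss.** In an accepted run all guesses are correct. The multiplicities determine $\Phi_0$, which determines the $f_j$, which determine the other two functions. Lemma 5 gives $\tilde H_j=(1+O(\sigma))H(e^{ix_j})$, where $H$ is the model of the run.

A dictionary model has logarithmic derivative $O(T/\Delta)$ on the circle, so it varies by a factor $1+O(\sigma)$ on each cell. Hence every dictionary model of gain at most $2R$ has an accepted run, and every accepted run has a model of gain at most $4R$.

For an accepted run, the residual

$$e_t=\frac1\pi\operatorname{Re}\int_0^\pi H(e^{ix})Y(e^{ix})e^{-itx}\,dx$$

differs negligibly from $\tilde e_t=\sum_j\operatorname{Re}f_je^{-itx_j}$. Write

$$\Gamma(x)=\sum_{t=1}^Te^{itx}=\frac{e^{ix}-e^{i(T+1)x}}{1-e^{ix}}.$$

The diagonal terms of $\sum_t\tilde e_t^2$ are the first terms in (2). The off-diagonal terms sum to

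$$\tfrac12\operatorname{Re}\sum_j\bar f_j\sum_{l\ne j}\big[f_l\,\Gamma(x_j-x_l)+\bar f_l\,\Gamma(x_j+x_l)\big].$$

By (1), this is the sum of the second terms in (2), evaluated with exact sources. Replacing the sources by their polynomials changes it by $O(Q\eta)\sum_j|f_j|=O(\sigma RT)$. So the cost of an accepted run differs negligibly from the loss of its model. With Step 1, this proves the regret bound.

**Step 3: There are few states.** At any position, $O(1)$ intervals of each length are live, so $O(L)$ intervals are live in all. Each holds six polynomials of degree $O(L)$. Their coefficients lie in $\eta\mathbb Z[i]$ and have modulus $2^{O(L)}$, and the guesses are restricted to this range. A state, including the two order counters, thus has $O(L^3)$ bits. There are $2^{O(L)}$ layers, so a shortest path can be found in time $2^{O(L^3)}$. ∎

**Lemma 5.** *For each source $\psi$ of Algorithm 2, one can compute polynomials $p_I$ of degree $O(L)$, with coefficients in $\eta\mathbb Z[i]$ of modulus $2^{O(L)}$, such that*

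$$\psi(x_j)=\sum_{I\ni x_j}p_I\Big(\frac{x_j-\operatorname{mid}I}{|I|}\Big)+O(\eta)\qquad\text{for all }j.$$

*Moreover, $p_I=0$ unless $I$ is live at the position of $\psi$.*

*Proof.* Let $y$ be the position. Call $I$ *far* if $\operatorname{dist}(y,I)\ge|I|$. Partition $[0,\pi]$ into the maximal far intervals and the cells that are not far. The parent of a maximal far interval is not far, so every piece is live at $y$. On a cell that is not far, use the rounded value of $\psi$ at its midpoint.

For a far interval $I$, consider the complex disc of radius $|I|$ about its midpoint. The real part of every point of this disc is at least $\pi/(2Q)$ away from $\pm y+2\pi\mathbb Z$. Each expression $1-z$ inside a logarithm or in a denominator of $\psi$ therefore has $|\arg z|\ge\pi/(2Q)$. It avoids the branch cut and has modulus at least $1/Q$.

Thus $\psi$ is analytic and bounded by $2^{O(L)}$ on the disc. Its Taylor coefficients in the variable $(x-\operatorname{mid}I)/|I|$ obey the same bound. This variable has modulus at most $1/2$ on $I$. Truncating after $O(L)$ terms and rounding the coefficients gives error $O(\eta)$. ∎

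Taking $c=1/2$ in Theorem 1 and rescaling the data in Theorem 2 gives the classification.

**Corollary 2.** *Suppose that NP is not contained in deterministic quasi-polynomial time, and let $\ell$ satisfy Assumptions 1 and 2. The following are equivalent.*

1. *The loss is a multiple of $x^2$.*
2. *For every bound on $|\nabla^dX_t|$, some deterministic quasi-polynomial algorithm, given the series and $k,q\le T$, outputs a model in $\mathcal M(k,q,T^{-1/2},\infty)$ with regret $o(T)$ against $\mathcal M(k,q,T^{-1/2},2)$.*

**Remark.** Theorem 1 separates estimation from prediction on the same instances. Take the absolute loss and $c\le1/4$. Every model in $\mathcal M(q,q,T^{-c},2)$ has $\sum_th_t^2\le4$. For $q\le T^c$, the Cauchy estimate used in Lemma 4 shows that truncating it to $M=O(T^{2c}\log T)$ lags changes its total loss by $O(1)$. Online gradient descent (Zinkevich 2003) over autoregressions of length $M$ and Euclidean norm at most 2 then has regret $O(\sqrt{MT})=o(T)$ in polynomial time. This is the strategy of Liu et al. (2016). Unless P = NP, no polynomial-time post-processing can turn its output into a model of the requested orders, with margin $T^{c-1}$, that keeps sublinear regret.

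## Conclusion

For continuous losses that are minimal at zero and grow at least logarithmically, we classified the worst-case complexity of finding a near-best ARIMA model among those of bounded gain and inverse-polynomial margin. The squared loss admits a quasi-polynomial algorithm with inverse-polynomial error. Every other loss is NP-hard already at constant average error.

The results have limits. The hard series are adversarial and the orders grow with $T$, so Theorem 1 says nothing about fixed orders or well-specified data. Its competing models are invertible, but need not satisfy the stronger condition on the $|\beta_i|$ assumed by Liu et al. It does not cover bounded losses or outputs with margin $T^{-1+o(1)}$ or smaller. Algorithm 2 establishes a complexity bound and is not intended for practical use.

## References

Alimonti, P., and Kann, V. 2000. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237:123–134.

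Améndola, C., and Riffo, G. 2026. Likelihood geometry of moving average and autoregressive processes. arXiv:2607.04046.

Anava, O.; Hazan, E.; Mannor, S.; and Shamir, O. 2013. Online learning for time series prediction. In *Conference on Learning Theory*, 172–184.

Arora, S. 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM* 45(5):753–782.

Bode, H. W. 1945. *Network Analysis and Feedback Amplifier Design*. Van Nostrand.

Chlebík, M., and Chlebíková, J. 2006. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science* 354(3):320–338.

Damsleth, E., and El-Shaarawi, A. 1989. ARMA models with double-exponentially distributed noise. *Journal of the Royal Statistical Society, Series B* 51(1):61–69.

Davis, R. A., and Dunsmuir, W. T. M. 1997. Least absolute deviation estimation for regression with ARMA errors. *Journal of Theoretical Probability* 10:481–497.

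Duren, P. L. 1970. *Theory of $H^p$ Spaces*. Academic Press.

Gillis, N., and Vavasis, S. A. 2018. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Mathematics of Operations Research* 43(4):1072–1084.

Greengard, L., and Rokhlin, V. 1987. A fast algorithm for particle simulations. *Journal of Computational Physics* 73(2):325–348.

Hardt, M.; Ma, T.; and Recht, B. 2018. Gradient descent learns linear dynamical systems. *Journal of Machine Learning Research* 19(29):1–44.

Hochstenbach, M. E.; Košir, T.; and Plestenjak, B. 2022. Numerical methods for rectangular multiparameter eigenvalue problems, with applications to finding optimal ARMA and LTI models. arXiv:2212.01867.

Liu, C.; Hoi, S. C. H.; Zhao, P.; and Sun, J. 2016. Online ARIMA algorithms for time series prediction. In *AAAI Conference on Artificial Intelligence*.

Marsden, A., and Hazan, E. 2026. The power of second order methods for sequence preconditioning. arXiv:2605.08390.

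Pai, C.-F., and Zheng, Y. 2026. Online nonstochastic prediction: Logarithmic regret via predictive online least squares. arXiv:2605.04364.

Pitt, L., and Valiant, L. G. 1988. Computational limitations on learning from examples. *Journal of the ACM* 35(4):965–984.

Tiku, M. L.; Wong, W.-K.; Vaughan, D. C.; and Bian, G. 2000. Time series models in non-normal situations: Symmetric innovations. *Journal of Time Series Analysis* 21(5):571–596.

Vermeersch, C., and De Moor, B. 2019. Globally optimal least-squares ARMA model identification is an eigenvalue problem. *IEEE Control Systems Letters* 3(4):1062–1067.

Wheeler, J., and Ionides, E. L. 2024. Likelihood based inference for ARMA models. arXiv:2310.01198.

Wintenberger, O. 2021. Stochastic online convex optimization. Application to probabilistic time series forecasting. arXiv:2102.00729.

Xie, C.; Bijral, A.; and Lavista Ferres, J. 2016. NonSTOP: A nonstationary online prediction method for time series. arXiv:1611.02365.

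Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*.
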